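# The Minimax Regret of Online Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a known linear system, driven by zero-mean white noise, whose quadratic costs are chosen by an adversary. Cohen et al. (2018) proved $O(\sqrt T)$ regret for this problem and asked whether that rate is tight. The faster rates found since then require strongly convex costs. We give an efficient algorithm with $O(\log T)$ regret for arbitrary positive semidefinite costs of bounded trace and any noise covariance. We also prove a lower bound that matches it, up to an absolute constant, simultaneously in the horizon, the total dimension, the scales of the costs and the noise, and both strong stability parameters. The algorithm assigns a response to each disturbance when it arrives and never revises it, so changes of policy cause a delay rather than a switching cost.

## 1 Introduction

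In linear quadratic (LQ) control, a controller steers a noisy linear system and pays a quadratic function of the state and the action. When the cost is fixed and known, the Riccati equation gives the best controller. Cohen et al. (2018) introduced an online version in which the cost matrices change arbitrarily and are revealed only after each action. Performance is measured by regret against the best $(\kappa,\gamma)$-strongly stable linear policy, where $\kappa$ bounds amplification and $\gamma$ is a rate of decay.

Suppose the cost matrices have trace at most $C$ and the noise covariance $W$ has trace at most $\lambda^2$. The main theorem of Cohen et al. bounds the regret after $T$ rounds by
$$O\big(C\kappa^{10}\lambda^5\gamma^{-5/2}\sigma^{-3}\sqrt T\big),$$
provided $W\succeq\sigma^2I$. Later work obtained logarithmic and polylogarithmic regret when all cost matrices are at least $\mu I$, with bounds that deteriorate as $\mu\to0$. The original problem has no such lower bound: the adversary may penalize a different single direction in every round.

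In this paper we determine the minimax regret of the original problem. Let $n$ be the sum of the state and control dimensions. Outside a constant-size boundary range of each of $n$, $\kappa$, $1/\gamma$ and $\gamma T$, the minimax regret is
$$
\Theta\left(\frac{C\kappa^4\lambda^2}{\gamma^2}\; n\log\Big(1+\frac{\sqrt{\gamma T}}{n}\Big)\right),
$$
where only absolute constants are hidden (Theorems 5.1 and 6.1). The upper bound is $O(\log T)$ and involves neither $\mu$ nor $\sigma$. It is also at most $54\,C\kappa^4\lambda^2\gamma^{-3/2}\sqrt T$ in every dimension, so it improves the original bound at short horizons too.

The usual approach to online control runs an online learner over policies and pays for the movement of its iterates. That is costly when the losses have flat directions, since a fast learner may move a long way along them. We instead handle each disturbance, for its whole lifetime, with the response that was the leader when it arrived. Distinct disturbances are uncorrelated, so their expected costs add, and the only penalty is that old disturbances are handled by old leaders. The curvature of the cumulative loss is described by one $n\times n$ matrix, however long the responses are. The log-determinant of this matrix pays for both the learning and the delay.

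For the lower bound, the adversary needs costs that persist for about $1/\gamma$ rounds. A learner can normally exploit such persistence to outperform every fixed policy. We prevent this by passing the control through an all-pass filter whose zero exactly cancels the predictable fluctuation of the costs.

The assumption on the noise matters. With a constant nonzero disturbance, the same class of costs forces regret $\Omega(T^{1/3})$ (Appendix B). Our upper bound therefore cannot be a special case of a theorem about adversarial disturbances.

### 1.1 Related Work

The closest results are the fast rates for strongly convex costs. Agarwal, Hazan and Singh (2019) obtain $O(\log^7T)$ regret with nondegenerate stochastic noise, and Ito and Tsuchiya (2024) treat unbounded noise. Akbari, Gharesifard and Linder (2019) apply Riccati updates to the averaged cost matrices. They prove $O(\log T)$ regret when $Q_t,R_t\succeq\mu I$ and the iterates stay bounded, a condition they verify for scalar systems. Simchowitz (2020) obtains $\mathrm{poly}(\log T)/\mu$ regret with adversarial disturbances. Xu (2026) obtains $O(dk\log T)$ regret for $d$ states and $k$ controls, again under strong convexity, by a covering algorithm that need not be efficient. Several of these results allow costs or disturbances that we do not. None of them gives a fast rate here, since adding $\mu I$ to the costs introduces a bias of order $\mu T$.

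For general convex costs, Agarwal, Bullins, Hazan, Kakade and Singh (2019) obtain $\tilde O(\sqrt T)$ regret using disturbance-action policies. Xu (2026) sharpens this and proves an equivalence with learning under switching costs. Foster and Simchowitz (2020) avoid movement costs through a reduction to learning with delay. We share that aim, but their reduction uses the advantage function of a fixed, known cost.

Several of our tools are standard. Optimizing over responses, including time-varying ones, is the viewpoint of system level synthesis (Anderson, Doyle, Low and Matni, 2019). Our energy constraint is a weighted form of the trace constraint of Cohen et al. We use the be-the-leader argument (Kalai and Vempala, 2005) and the log-determinant potential (Azoury and Warmuth, 2001; Vovk, 2001; Hazan, Agarwal and Kale, 2007). Bayesian lower bounds on logarithmic regret appear in Vovk (2001), and Ziemann and Sandberg (2022) use the van Trees inequality for control with unknown dynamics.

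## 2 Background

### 2.1 Linear Quadratic Control

The state $x_t\in\mathbb R^d$ and the control $u_t\in\mathbb R^k$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad u_0=0 .$$
The disturbances $w_t$ have mean zero and covariance $W\neq0$, with $\operatorname{Tr}W\le\lambda^2$, and are uncorrelated across time. They need not be Gaussian, and $W$ may be singular. We write $n=d+k$ and $z_t=(x_t;u_t)\in\mathbb R^n$. Unmarked matrix norms are operator norms, and logarithms are natural.

**Definition 2.1** (Cohen et al., 2018). Let $\kappa\ge1$ and $0<\gamma<1$. The policy $u=Kx$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and $A+BK=GDG^{-1}$ for some $G,D$ with $\|D\|\le1-\gamma$ and $\|G\|\|G^{-1}\|\le\kappa$.

We use one classical fact (Anderson and Moore, 1990). If $(\tilde A,\tilde B)$ is stabilizable, the algebraic Riccati equation yields a matrix $K_0$ with the following property. From every initial state of $x_{i+1}=\tilde Ax_i+\tilde Bu_i$, the feedback $u_i=K_0x_i$ minimizes $\sum_{i\ge0}(\|x_i\|^2+\|u_i\|^2)$ over all control sequences, and the minimum is finite.

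### 2.2 Problem Setting

The learner knows $A$, $B$, $W$ and the parameters $C,\lambda,\kappa,\gamma,T$. Before play, an adversary fixes $Q_t,R_t\succeq0$ with $\operatorname{Tr}Q_t,\operatorname{Tr}R_t\le C$ for $t=1,\dots,T$. Put $L_t=\operatorname{diag}(Q_t,R_t)$, so that $L_t\preceq CI$ and $\operatorname{Tr}L_t\le2C$.

In round $t$ the learner sees $x_t$, chooses $u_t$, and is then shown $L_t$. Its choice may be randomized and may depend on the whole past. The cost of an algorithm or a policy is
$$J_T=\mathbb E\sum_{t=1}^Tz_t^\top L_tz_t .$$
The regret of an algorithm $\mathcal A$ is the supremum of $J_T(\mathcal A)-J_T(K)$ over $(\kappa,\gamma)$-strongly stable $K$. We assume that such a $K$ exists, and set
$$\rho=1-\gamma,\qquad \nu=2\kappa^4\lambda^2/\gamma .$$

## 3 Responses of Bounded Energy

We describe a controller by what it does to a single disturbance. Factor $W=VV^\top$, where $V\in\mathbb R^{d\times q}$ has full column rank, and let $\omega_t=V^\dagger w_{t-1}$. Then $w_{t-1}=V\omega_t$ almost surely, and the $\omega_t$ are uncorrelated with mean zero and identity covariance. The learner can compute $\omega_t$ as soon as it sees $x_t$.

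**Definition 3.1.** A *response* is a sequence $\Phi=(\Phi_i)_{i\ge0}$ of matrices $\Phi_i=(X_i;U_i)\in\mathbb R^{n\times q}$ with $X_0=V$ and $X_{i+1}=AX_i+BU_i$. Its *energy* is
$$\mathcal E(\Phi)=\sum_{i\ge0}\rho^{-i}\|\Phi_i\|_F^2 .$$

For $S\succeq0$ and square-summable matrix sequences, write
$$|\Phi_i|_S^2=\operatorname{Tr}(\Phi_i^\top S\Phi_i),\qquad \langle\Phi,\Psi\rangle_S=\sum_{i\ge0}\operatorname{Tr}(\Phi_i^\top S\Psi_i),\qquad\|\Phi\|_S^2=\langle\Phi,\Phi\rangle_S .$$
Bounded energy gives geometrically small tails: if $\mathcal E(\Phi)\le\nu$, then
$$\sum_{i\ge j}|\Phi_i|_{L_t}^2\le C\nu\rho^j\qquad\text{for all }t\text{ and all }j\ge0. \tag{1}$$

**Lemma 3.2.** If $K$ is $(\kappa,\gamma)$-strongly stable, then $\Phi^K_i=(I;K)(A+BK)^iV$ defines a response of energy at most $\nu$.

*Proof.* The recursion holds by construction. Since $\|(A+BK)^i\|\le\kappa\rho^i$, we have $\|\Phi_i^K\|_F^2\le(1+\kappa^2)\kappa^2\lambda^2\rho^{2i}$. Hence $\mathcal E(\Phi^K)\le2\kappa^4\lambda^2\sum_i\rho^i=\nu$. ∎

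### 3.1 Sequences of responses

Different disturbances can be given unrelated responses. The sequence need not change slowly.

**Lemma 3.3.** Let $\Phi^1,\Phi^2,\dots$ be deterministic responses, and play $u_t=\sum_{s=1}^tU^s_{t-s}\omega_s$. Then
$$z_t=\sum_{s=1}^t\Phi^s_{t-s}\,\omega_s,\qquad \mathbb E\,z_t^\top L_tz_t=\sum_{i=0}^{t-1}|\Phi_i^{t-i}|_{L_t}^2 .$$

*Proof.* We have $x_1=V\omega_1=X_0^1\omega_1$. If $x_t=\sum_{s\le t}X^s_{t-s}\omega_s$, then
$$x_{t+1}=\sum_{s\le t}(AX^s_{t-s}+BU^s_{t-s})\omega_s+V\omega_{t+1}=\sum_{s\le t+1}X^s_{t+1-s}\omega_s .$$
This proves the first claim. The second follows because $\mathbb E\,\omega_s\omega_{s'}^\top$ is $I$ for $s=s'$ and $0$ otherwise. ∎

Taking $\Phi^s=\Phi^K$ for every $s$ recovers the policy $K$.

## 4 A Quadratic Relaxation for LQ Control

### 4.1 The relaxation

The pair $(A/\sqrt\rho,B/\sqrt\rho)$ is stabilizable, because a strongly stable $K$ gives it a closed loop of spectral radius at most $\sqrt\rho$. Let $K_0$ be its optimal gain from Section 2.1. Rescaling the $i$-th state and control by $\rho^{-i/2}$ shows that $K_0$ minimizes $\sum_i\rho^{-i}(\|x_i\|^2+\|u_i\|^2)$ in the noiseless system $(A,B)$, from every initial state.

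Set $H=\lceil\gamma^{-1}\log T\rceil$ and
$$\mathcal R=\big\{\text{responses }\Phi:\ \mathcal E(\Phi)\le\nu,\ \ U_i=K_0X_i\text{ for all }i\ge H\big\}.$$
For a matrix $S\succ0$, our relaxation is
$$\text{minimize }\ \|\Phi\|_S^2\quad\text{subject to}\quad\Phi\in\mathcal R. \tag{2}$$

**Lemma 4.1.** For every response $\Psi$ with $\mathcal E(\Psi)\le\nu$, there is $\bar\Psi\in\mathcal R$ with $\bar\Psi_i=\Psi_i$ for all $i<H$.

*Proof.* Follow $\Psi$ for $i<H$ and the feedback $K_0$ afterwards. Both responses reach the same $X_H$. The optimality of $K_0$, applied to each column of $X_H$, gives $\mathcal E(\bar\Psi)\le\mathcal E(\Psi)$. ∎

A response that follows $K_0$ from lag $H$ onward is an affine function of $(U_0,\dots,U_{H-1})$. Both $\mathcal E(\Phi)$ and $\|\Phi\|_S^2$ are strictly convex quadratics in these $Hkq$ variables, and their infinite tails are computed by Lyapunov equations. So (2) minimizes a strictly convex quadratic over a nonempty ellipsoid. It has a unique solution, which can be found by one simultaneous diagonalization and a scalar search for the Lagrange multiplier.

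### 4.2 Extracting a controller

For responses in $\mathcal R$, the controller of Lemma 3.3 has finite memory. Subtracting $K_0x_t=\sum_sK_0X^s_{t-s}\omega_s$ from $u_t$ cancels all lags $i\ge H$, leaving
$$u_t=K_0x_t+\sum_{i=0}^{\min(H,t)-1}\big(U_i^{t-i}-K_0X_i^{t-i}\big)\omega_{t-i}. \tag{3}$$
Unlike in a standard disturbance-action method, the coefficient of $\omega_{t-i}$ comes from the iterate of round $t-i$, not that of round $t$.

**Remark 4.2.** Cohen et al. define an algorithm as a randomized function of the current state and the past costs only. Their extraction rule puts (3) in this form at no cost. Define
$$\Sigma_t=\sum_{s\le t}\Phi^s_{t-s}(\Phi^s_{t-s})^\top,\qquad K_t=(\Sigma_t)_{ux}(\Sigma_t)_{xx}^\dagger,$$
and draw $u_t\sim\mathcal N\big(K_tx_t,\ (\Sigma_t)_{uu}-K_t(\Sigma_t)_{xx}K_t^\top\big)$. We have $(\Sigma_1)_{xx}=W$ and $(\Sigma_{t+1})_{xx}=(A\ B)\Sigma_t(A\ B)^\top+W$. By induction $\mathbb Ez_tz_t^\top=\Sigma_t$, so all expected costs are unchanged.

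### 4.3 Stability of solutions

Adding a cost to the objective moves the solution only slightly, when distance is measured by the new objective.

**Lemma 4.3.** Let $S\succ0$, $L\succeq0$, $S'=S+L$ and $\ell=\operatorname{Tr}(S'^{-1}L)$. Let $\Phi$ and $\Phi'$ solve (2) for $S$ and $S'$ respectively. Then $L\preceq\ell S'$ and
$$\|\Phi-\Phi'\|_{S'}\le\sqrt\ell\,\|\Phi\|_L .$$

*Proof.* The matrix $S'^{-1/2}LS'^{-1/2}$ is positive semidefinite with trace $\ell$, so $L\preceq\ell S'$. Let $\Delta=\Phi-\Phi'$. First-order optimality over the convex set $\mathcal R$ gives $\langle\Phi,\Delta\rangle_S\le0$ and $\langle\Phi',\Delta\rangle_{S'}\ge0$. Therefore
$$\|\Delta\|_{S'}^2\le\langle\Phi,\Delta\rangle_{S'}\le\langle\Phi,\Delta\rangle_L\le\|\Phi\|_L\|\Delta\|_L\le\sqrt\ell\,\|\Phi\|_L\|\Delta\|_{S'} .\qquad∎$$

## 5 Online LQ Control with Logarithmic Regret

> **Algorithm 1: Commit to the Leader**
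>
> **Parameter:** $\alpha>0$. Initialize $S_1=\alpha I_n$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and set $\omega_t=V^\dagger(x_t-Ax_{t-1}-Bu_{t-1})$.
> 2. Compute $\Phi^t=\arg\min_{\Phi\in\mathcal R}\|\Phi\|_{S_t}^2$.
> 3. Play the control $u_t$ given by (3).
> 4. Observe $L_t$ and set $S_{t+1}=S_t+L_t$.

Each round solves one instance of (2), in at most $dk\lceil\gamma^{-1}\log T\rceil$ variables. The responses depend on the costs alone and not on the noise, so Lemma 3.3 applies.

**Theorem 5.1.** Assume $\gamma T\ge1$ and set $\alpha=(C/\gamma)\min\{n,\sqrt{\gamma T}\}$. For every $(\kappa,\gamma)$-strongly stable $K$, Algorithm 1 satisfies
$$J_T(\mathcal A)-J_T(K)\le54\,\frac{C\kappa^4\lambda^2}{\gamma^2}\;n\log\Big(1+\frac{\sqrt{\gamma T}}n\Big).$$

The proof uses only that the comparator's response has energy at most $\nu$. The same bound therefore holds against linear controllers with internal memory that meet this condition.

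*Proof.* Let $\Psi=\Phi^K$, and let $\bar\Psi\in\mathcal R$ be given by Lemmas 3.2 and 4.1. Let $\Phi^{T+1}$ solve (2) for $S_{T+1}$. By Lemma 3.3,
$$
\begin{aligned}
J_T(\mathcal A)-J_T(K)={}&\sum_{t=1}^T\Big(\sum_{i<t}|\Phi_i^{t-i}|_{L_t}^2-\|\Phi^{t+1}\|_{L_t}^2\Big)\\
&+\sum_{t=1}^T\Big(\|\Phi^{t+1}\|_{L_t}^2-\|\bar\Psi\|_{L_t}^2\Big)\\
&+\sum_{t=1}^T\Big(\|\bar\Psi\|_{L_t}^2-\sum_{i<t}|\Psi_i|_{L_t}^2\Big).
\end{aligned}\tag{4}
$$
The second sum is the regret of a leader that sees one round ahead. The third accounts for the comparator's transient and its truncation. Both are bounded in Appendix A.1.

**Lemma 5.2.** The second sum in (4) is at most $\alpha\nu$, and the third is at most $C\nu/\gamma$.

The first sum is the price of handling old disturbances with old leaders.

**Lemma 5.3.** If $\alpha\ge C/\gamma$, the first sum in (4) is at most
$$\frac{8C\nu}\gamma\,n\log\Big(1+\frac{2CT}{\alpha n}\Big).$$

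*Proof of Lemma 5.3.* Put $\ell_t=\operatorname{Tr}(S_{t+1}^{-1}L_t)$ and $\Delta^t=\Phi^t-\Phi^{t+1}$. The $t$-th summand is at most
$$\sum_{i=0}^{t-1}\Big(|\Phi_i^{t-i}|_{L_t}^2-|\Phi_i^{t+1}|_{L_t}^2\Big)=\sum_{j=0}^{t-1}\sum_{i=j}^{t-1}\Big(|\Phi_i^{t-j}|_{L_t}^2-|\Phi_i^{t-j+1}|_{L_t}^2\Big).$$
Thus the update made $j$ rounds ago matters only at lags $i\ge j$. By Cauchy–Schwarz and (1), the inner sum satisfies
$$\sum_{i=j}^{t-1}\operatorname{Tr}\Big(\big(\Phi_i^{t-j}+\Phi_i^{t-j+1}\big)^\top L_t\,\Delta_i^{t-j}\Big)\le2\sqrt{C\nu\rho^j}\;\|\Delta^{t-j}\|_{L_t}.$$

Since $S_{t-j+1}\succeq(C/\gamma)I$, we have
$$L_t\preceq\ell_tS_{t+1}\preceq\ell_t(S_{t-j+1}+jCI)\preceq\ell_t(1+\gamma j)S_{t-j+1}.$$
Lemma 4.3 and (1) give $\|\Delta^{t-j}\|^2_{S_{t-j+1}}\le C\nu\ell_{t-j}$. Hence $\|\Delta^{t-j}\|_{L_t}^2\le C\nu(1+\gamma j)\ell_t\ell_{t-j}$, and the first sum in (4) is at most
$$2C\nu\sum_{j=0}^{T-1}\rho^{j/2}\sqrt{1+\gamma j}\sum_{t=j+1}^T\sqrt{\ell_t\ell_{t-j}} .$$

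By Cauchy–Schwarz, each sum over $t$ here is at most $\sum_{t=1}^T\ell_t$. Also,
$$\sum_{j\ge0}\rho^{j/2}\sqrt{1+\gamma j}\le\sum_{j\ge0}\Big(1-\frac\gamma2\Big)^j\Big(1+\frac{\gamma j}2\Big)\le\frac4\gamma .$$
Finally, applying $1-x\le-\log x$ to the eigenvalues of $S_{t+1}^{-1}S_t$ gives $\ell_t\le\log\det S_{t+1}-\log\det S_t$. Since $\operatorname{Tr}S_{T+1}\le\alpha n+2CT$, the AM–GM inequality yields $\sum_t\ell_t\le n\log(1+2CT/(\alpha n))$. ∎

To finish the proof of the theorem, put $x=\sqrt{\gamma T}/n$ and $\Lambda=n\log(1+x)$. Our choice of $\alpha$ satisfies
$$1\le\frac{\alpha\gamma}C=n\min\{1,x\}\le\frac\Lambda{\log2},\qquad 1+\frac{2CT}{\alpha n}=1+2\max\{x,x^2\}\le(1+x)^3 .$$
By the two lemmas, (4) is at most $(2/\log2+24)\,C\nu\Lambda/\gamma\le27\,C\nu\Lambda/\gamma$. Substituting the value of $\nu$ proves the theorem. ∎

**Remark 5.4.** Exact minimization is unnecessary. Suppose each $\Phi^t$ is replaced by an element of $\mathcal R$ within distance $\varepsilon$ in the norm $\|\cdot\|_I$. Grouping the costs in Lemma 3.3 by disturbance shows that $J_T$ changes by at most $2C\sqrt\nu\,\varepsilon T$.

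## 6 A Matching Lower Bound

We now show that Theorem 5.1 can be improved only in its absolute constant.

**Theorem 6.1.** There is an absolute constant $c>0$ such that the following holds. Let $C,\lambda>0$, $\kappa\ge36$, $0<\gamma\le1/4$, $n\ge12$ and $\gamma T\ge5200$. There is a system with $d+k=n$ and i.i.d. centered Gaussian noise with $\operatorname{Tr}W=\lambda^2$, such that every algorithm $\mathcal A$ has
$$J_T(\mathcal A)-J_T(K)\ge c\,\frac{C\kappa^4\lambda^2}{\gamma^2}\;n\log\Big(1+\frac{\sqrt{\gamma T}}n\Big)$$
for some fixed sequence $Q_t,R_t\succ0$ with traces at most $C$ and some $(\kappa,\gamma)$-strongly stable $K$.

We first build a core problem whose costs may couple the state and the control. It gives the dependence on $T$, $n$ and $\gamma$. An embedding then removes the coupling and supplies the factor $\kappa^4$.

**The core system.** Fix integers $m\ge1$ and $T_0$ with
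$$\beta:=\frac{\gamma T_0}{2560\,m^2}\ge2,$$
and put
$$r=1-2\gamma,\qquad p=r^2,\qquad g=\frac r{1+r+r^2},\qquad v=\frac{\lambda^2}{1-p},\qquad\delta^2=\frac1{128m}.$$
Then $3\gamma\le1-p\le4\gamma$ and $2/7\le g\le1/3$. The state is $(a_t,y_t)\in\mathbb R\times\mathbb R^m$, the control is $u_t\in\mathbb R^m$, and
$$a_{t+1}=ra_t+w_t,\qquad y_{t+1}=py_t+(1-p)u_t,\qquad w_t\sim\mathcal N(0,\lambda^2).$$

Let $N=2\lfloor T_0/(4m)\rfloor$, so that $T_0/(4m)\le N\le T_0/(2m)$. Divide the last $mN$ of the rounds $1,\dots,T_0$ into $m$ segments of length $N$. All other rounds have zero cost. We have $\mathbb Ea_t^2=v(1-p^t)\le v$. Within the segments $t>T_0/2$, so $\mathbb Ea_t^2\ge v/2$ there.

**The core costs.** The following draws are independent across segments and independent of the noise. For segment $j$, starting at round $t_0$, draw $\theta_j\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$. Given $\theta_j$, draw a Markov chain of signs $\xi_t\in\{\pm1\}$ that starts from a fair sign $\xi_{t_0}$ and has
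$$\mathbb E[\xi_{t+1}\mid\xi_t,\theta_j]=r\xi_t+(1-r)\theta_j .$$
Only coordinate $j$ of $y_t$ and $u_t$ is charged in segment $j$. When discussing a single segment, we write $y_t,u_t,\theta$ for these scalar coordinates. Define
$$c_t=\big((1+p)y_t-pu_t-\xi_ta_t\big)^2,\qquad P_t=\frac{(y_t-\xi_ta_t)^2+py_t^2}{1-p},\qquad\varphi_t=1-\frac{t-t_0}N .$$
The cost of round $t$ is
$$f_t=\varphi_{t+1}c_t+\frac1N\Big(P_t+\frac{y_t^2}{1-p}\Big).$$
This is a positive semidefinite quadratic form of trace at most $6+4/(3\gamma N)\le7$.

The comparator $K_\theta$ plays $g\theta_ja_t$ in coordinate $j$, in every round. The construction is designed so that the signs drop out of the expected cost, even for a controller that observes them.

**Lemma 6.2.** For every causal controller of finite expected cost, including one that knows $\theta$, the expected cost of a segment equals
$$
\sum_t\varphi_{t+1}\mathbb E(u_t-g\theta a_t)^2+\frac{\sum_t\mathbb E(y_t+pg\theta a_t)^2}{N(1-p)}+\frac{1+p}{1-p}\,\mathbb E\Big(y_{t_0}-\frac{pg\theta a_{t_0}}{1+p}\Big)^2 \tag{5}
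$$
plus a finite constant that does not depend on the controller.

The learner must therefore estimate $\theta$, and the chain supplies only $O(\gamma)$ Fisher information per round.

**Lemma 6.3.** Every algorithm for the core problem satisfies
$$\mathbb E\big[J_{T_0}(\mathcal A)-J_{T_0}(K_\theta)\big]\ge\Gamma:=\frac{\lambda^2\,m\log(1+\beta)}{1568\,\gamma^2},$$
where the expectation is over the parameters $\theta_j$ and the signs.

Both lemmas are proved in Appendix A.

*Proof of Theorem 6.1.* Take $T_0=T-2$ and
$$m=\min\Big\{\Big\lfloor\frac{n-4}8\Big\rfloor,\ \Big\lfloor\sqrt{\gamma T_0/5120}\Big\rfloor\Big\}\ge1 ,$$
so that $\beta\ge2$. Let $z_t^\circ=(a_t;y_t;u_t)\in\mathbb R^{2m+1}$. Let $L_t^\circ$ be the matrix of $f_t$, taken to be zero outside the segments.

Put $h=\kappa/36\ge1$ and $M^2=7(2m+1)/\varepsilon$, with $\varepsilon>0$ chosen below. Extend the core system by states $s_t,e_t\in\mathbb R^{2m+1}$ and a control $b_t\in\mathbb R^{2m+1}$, with
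$$s_{t+1}=hz_t^\circ,\qquad e_{t+1}=M(b_t-hs_t).$$
The total dimension is $8m+4\le n$. Pad it to $n$ with states that are identically zero. In round $t$, charge
$$\frac C8\Big(\frac{\|e_t\|^2}{2m+1}+b_t^\top L^\circ_{t-1}b_t\Big).$$
This is a state cost plus a control cost, each of trace at most $7C/8$. Extend $K_\theta$ by setting $b_t=hs_t$. Appendix A.4 verifies the following.

**Lemma 6.4.** The extended $K_\theta$ is $(\kappa,\gamma)$-strongly stable for every $\theta\in[-\delta,\delta]^m$.

Under the extended $K_\theta$ we have $e_t=0$ and $b_{t+1}=h^2z_t^\circ$, so its cost is $Ch^4/8$ times its core cost. For an arbitrary controller and $t\le T_0$, write $|z|^2=z^\top L_t^\circ z\le7\|z\|^2$. The triangle and Cauchy–Schwarz inequalities give
$$|b_{t+1}|^2+\frac{\|e_{t+2}\|^2}{2m+1}\ge|b_{t+1}|^2+\frac1\varepsilon|b_{t+1}-h^2z_t^\circ|^2\ge\frac{h^4|z_t^\circ|^2}{1+\varepsilon}.$$

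Any algorithm for the extended system yields one for the core, by simulating the added coordinates. Let $J^\circ<\infty$ be the expected core cost of $K_\theta$, which depends on neither the algorithm nor $\varepsilon$. By Lemma 6.3, the expected regret in the extended system is at least
$$\frac{Ch^4}8\Big(\frac{J^\circ+\Gamma}{1+\varepsilon}-J^\circ\Big)\ge\frac{Ch^4\Gamma}{16}$$
for small enough $\varepsilon$.

Now add $\varepsilon'I$ to every $Q_t$ and $R_t$. This reveals nothing to the learner, adds a nonnegative amount to its cost, and raises the comparator's expected cost by $O(\varepsilon')$. For small $\varepsilon'>0$, the costs are positive definite with traces at most $C$, and the expected regret is at least $Ch^4\Gamma/32$. The costs were drawn independently of the noise and of the algorithm, so some fixed realization attains this value.

It remains to compare $m\log(1+\beta)$ with $\Lambda=n\log(1+\sqrt{\gamma T}/n)$. We use $T\le2T_0$ in both cases.

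- If $m=\lfloor(n-4)/8\rfloor$, then $8m\le n\le19m$ and $\sqrt{\gamma T}/n\le\sqrt{5120\beta}/8\le9\beta$. Hence $\Lambda\le171\,m\log(1+\beta)$.
- Otherwise $m\ge\frac12\sqrt{\gamma T_0/5120}$. Hence $\Lambda\le\sqrt{\gamma T}\le203\,m\le203\,m\log(1+\beta)$.

The theorem follows. ∎

**Remark 6.5.** The bound is a worst case over systems of total dimension $n$. We do not claim that the dependence on $d$ and $k$ separately is optimal when they are very different. The gain $M$ depends on $T$, but it is needed only for the last factor $\kappa^2$. Dropping $b_t$ and $e_t$ and charging $(C/8)s_t^\top L_{t-1}^\circ s_t$ gives a single system on which the regret is $\Omega(C\kappa^2\lambda^2\gamma^{-2}n\log T)$ for all large $T$.

## A Technical Proofs

### A.1 Proof of Lemma 5.2

The optimality of $\Phi^t$ gives
$$\|\Phi^{t+1}\|_{L_t}^2=\|\Phi^{t+1}\|_{S_{t+1}}^2-\|\Phi^{t+1}\|_{S_t}^2\le\|\Phi^{t+1}\|_{S_{t+1}}^2-\|\Phi^t\|_{S_t}^2 .$$
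Summing, and using the optimality of $\Phi^{T+1}$,
$$\sum_t\|\Phi^{t+1}\|_{L_t}^2\le\|\bar\Psi\|_{S_{T+1}}^2\le\alpha\nu+\sum_t\|\bar\Psi\|_{L_t}^2 .$$

For the third sum, recall that $\bar\Psi$ and $\Psi$ agree at lags below $H$. By (1), the $t$-th summand is at most $C\nu\rho^{\min(t,H)}$. Since $T\rho^H\le1$, the total is at most $C\nu(\rho/\gamma+1)=C\nu/\gamma$. ∎

### A.2 Proof of Lemma 6.2

Finite expected cost makes $y_t$ square integrable throughout the segment, and $u_t$ square integrable whenever $\varphi_{t+1}>0$. Terms multiplied by $\varphi_{t_0+N}=0$ are omitted below. We write $\equiv$ for equality up to finite terms that do not depend on the controller.

Put
$$o_t=(1+p)y_t-pu_t,\qquad\tau=\frac{1+p}{1-p},\qquad Z_t=-\frac{2pg\theta a_ty_t}{1-p}.$$
Then $c_t=(o_t-\xi_ta_t)^2$ and $P_t=\tau y_t^2+(a_t^2-2\xi_ta_ty_t)/(1-p)$. Substituting $y_{t+1}=py_t+(1-p)u_t$ and the definition of $g$ verifies three identities:
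$$o_t^2+\tau y_{t+1}^2-\tau y_t^2=u_t^2,\qquad(1-p)o_t+py_{t+1}-y_t=0,\qquad r(1-r)+rpg=g. \tag{6}$$

Let $\mathbb E_t$ condition on all the parameters $\theta_j$, the signs through round $t$, the disturbances before $w_t$, and the controller's randomness. This fixes $u_t$ and $y_{t+1}$, and
$$\mathbb E_ta_{t+1}=ra_t,\qquad\mathbb E_t[\xi_{t+1}a_{t+1}]=\big(p\xi_t+r(1-r)\theta\big)a_t .$$
Therefore
$$
\begin{aligned}
c_t+\mathbb E_t[P_{t+1}+Z_{t+1}]-P_t-Z_t\equiv{}&\ o_t^2+\tau y_{t+1}^2-\tau y_t^2\\
&-\frac{2\xi_ta_t}{1-p}\big[(1-p)o_t+py_{t+1}-y_t\big]\\
&-\frac{2\theta a_t}{1-p}\big[(r(1-r)+rpg)y_{t+1}-pgy_t\big].
\end{aligned}
$$
By (6), the right side equals $u_t^2-2g\theta a_tu_t\equiv(u_t-g\theta a_t)^2$.

Let $Y_t=\mathbb E[P_t+Z_t]$. Summation by parts gives $\sum_t\varphi_{t+1}(Y_t-Y_{t+1})=Y_{t_0}-\frac1N\sum_tY_t$. Hence
$$\sum_t\mathbb Ef_t\equiv\sum_t\varphi_{t+1}\mathbb E(u_t-g\theta a_t)^2+\frac1N\sum_t\mathbb E\Big[\frac{y_t^2}{1-p}-Z_t\Big]+Y_{t_0}.$$
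The fair sign $\xi_{t_0}$ is independent of $(a_{t_0},y_{t_0})$, so $Y_{t_0}\equiv\mathbb E[\tau y_{t_0}^2+Z_{t_0}]$. Completing the squares in the last two terms gives (5). ∎

### A.3 Proof of Lemma 6.3

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta$ have a continuously differentiable density $\psi$ on a compact interval, vanishing at the endpoints. Let an observation take finitely many values, with positive probabilities that are smooth in $\theta$, and with Fisher information $I(\theta)$. Then every estimator $\hat\theta$ satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\mathbb EI(\theta)+\int\psi'^2/\psi\Big)^{-1}.$$
For our prior, $\int\psi'^2/\psi=\pi^2/\delta^2\le10/\delta^2$.

We may assume that the algorithm has finite expected cost. Fix a segment. A transition of the chain produces a sign with mean $\chi=r\xi_t+(1-r)\theta$, and $1-\chi^2\ge1-|\chi|\ge(1-r)/2$. Its Fisher information is thus $(1-r)^2/(1-\chi^2)\le4\gamma$. The first sign carries no information, and the information of successive transitions adds.

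Consider round $t=t_0+i$. Condition on the noise, the algorithm's randomness and the other segments, all of which are independent of this segment's parameter and signs. Almost surely $a_t\ne0$, and $u_t/(ga_t)$ is an estimator of $\theta$ based on at most $i$ transitions. So
$$\mathbb E(u_t-g\theta a_t)^2\ge\frac{g^2\,\mathbb Ea_t^2}{4\gamma i+10/\delta^2}.$$
For $i<N/2$ we have $\varphi_{t+1}\ge1/2$, and $\mathbb Ea_t^2\ge v/2$. The algorithm's value of (5) is therefore at least
$$\frac{g^2v}4\sum_{i=0}^{N/2-1}\frac1{4\gamma i+10/\delta^2}\ge\frac{g^2v}{16\gamma}\log\Big(1+\frac{\gamma N\delta^2}5\Big)\ge\frac{g^2v}{16\gamma}\log(1+\beta).$$

For $K_\theta$, the first term of (5) vanishes. Its state is $y_t=(1-p)\sum_{i<t}p^ig\theta a_{t-1-i}$, so $\mathbb Ey_t^2\le g^2\delta^2v$ by Minkowski's inequality. The other two terms of (5) then sum to at most
$$\frac{(4+8)g^2\delta^2v}{1-p}\le\frac{4g^2\delta^2v}\gamma .$$

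Since $64\delta^2\le\frac12\le\frac12\log(1+\beta)$, the expected regret of the segment is at least
$$\frac{g^2v}{16\gamma}\big(\log(1+\beta)-64\delta^2\big)\ge\frac{g^2v}{32\gamma}\log(1+\beta).$$
Sum over the $m$ segments, and use $g^2\ge4/49$ and $v\ge\lambda^2/(4\gamma)$. ∎

### A.4 Proof of Lemma 6.4

Here $\theta\in\mathbb R^m$, and $g\|\theta\|\le1/(3\sqrt{128})\le1/30$. The extended gain has norm $\max\{g\|\theta\|,h\}\le\kappa$. The closed loop of the core is
$$A_\theta=\begin{pmatrix}r&0\\(1-p)g\theta&pI\end{pmatrix}.$$
Its off-diagonal block has norm at most $\min\{\gamma,1/30\}$. Hence $\|A_\theta\|\le1-\gamma$, and its least singular value is at least $1/4-1/30$.

Let $F$ be the map $(a;y)\mapsto(a;y;g\theta a)$, and let $E=FA_\theta^{-1}$. Then $\|E\|\le\frac{31}{30}\cdot\frac{60}{13}\le5$. On the coordinates $((a,y),s)$, the extended closed loop is
$$\begin{pmatrix}A_\theta&0\\hF&0\end{pmatrix}=G\begin{pmatrix}A_\theta&0\\0&0\end{pmatrix}G^{-1},\qquad G=\begin{pmatrix}I&0\\hE&hI\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}I&0\\-E&I/h\end{pmatrix}.$$
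On $e$ and the padding coordinates the closed loop is zero, and we extend $G$ by the identity. Since $h\ge1$, we have $\|G\|\le6h$ and $\|G^{-1}\|\le6$. Their product is at most $\kappa$. ∎

## B On the Zero-Mean Assumption

Simchowitz (2020) showed that analyses based on Euclidean movement cannot beat $T^{1/3}$ for exp-concave losses, and he bypassed this barrier for strongly convex control costs. With semidefinite costs and biased noise, the adversary can charge for movement directly, much as in the converse of Xu (2026) for Lipschitz costs. The barrier then applies to every algorithm.

**Proposition B.1.** There is a system with $d=3$, $k=1$ and a constant disturbance of norm one with the following property. For every integer $N\ge1$ and $T=N^3+2$, every algorithm has regret at least $N/4$ against $(4,\frac12)$-strongly stable policies, on some fixed cost sequence with $Q_t\succeq0$, $\operatorname{Tr}Q_t\le5$ and $R_t=0$.

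*Proof.* Let $a_{t+1}=w_t=1$, $y_{t+1}=u_t$ and $y'_{t+1}=y_t$. The policies $u=\theta a$ with $\theta=\pm\frac12$ are $(4,\frac12)$-strongly stable, with $G=\operatorname{diag}(1,2,4)$.

Split rounds $3,\dots,T$ into $N^2$ blocks of length $N$. Give each block an independent fair sign, and let $\xi_t$ be the sign of the block containing $t$. The first two rounds are free, and round $t\ge3$ costs
$$(y_t/N-\xi_ta_t)^2+(y_t-y_t'+\zeta_ta_t)^2 .$$
Here $\zeta_t\in\{\pm1\}$ is the sign of $\bar y_t-\bar y_{t-1}$, where $\bar y_t$ is the mean of $y_t$ over the algorithm's randomness. We may assume these means exist, since otherwise the cost is infinite. They depend only on earlier costs, so the block signs determine the whole cost sequence recursively, before play.

Given the signs, the algorithm's expected cost in round $t$ is at least
$$2-2\xi_t\bar y_t/N+2|\bar y_t-\bar y_{t-1}| .$$
In a block starting at $t_0$, every $|\bar y_t-\bar y_{t_0}|$ is at most the total movement of $\bar y$ in that block. The block thus costs at least $2N-2\xi_{t_0}\bar y_{t_0}$. This has mean $2N$, because $\xi_{t_0}$ is independent of $\bar y_{t_0}$. So the algorithm pays at least $2N^3$ in expectation.

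Let $Z$ be the sum of the block signs. The policy $u=\theta a$ pays $2N^3+\theta^2N-2\theta Z$, so the better of $\theta=\pm\frac12$ pays $2N^3+N/4-|Z|$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac N{\sqrt3}.$$
The expected regret is at least $N/\sqrt3-N/4\ge N/4$, and some choice of the signs attains it. ∎
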